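\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\set}[1]{\left\{{#1}\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ui}{{(i)}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\Dev}{\mathit{Dev}}
\newcommand{\OFP}{\mathit{OFP}}
\newcommand{\WOFP}{\mathit{WOFP}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Risk Unbalancing for Gamma and\\ Negative Binomial Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Services with independent normal demands are best placed by sorting them by
variance to mean ratio and giving consecutive segments of the list to bins of
increasing capacity. We ask whether this rule remains exactly optimal when
demand is skewed. We study independent gamma demands, and independent negative
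binomial demands with integer capacities. In both models we prove that the rule
gives an optimal fractional solution for the expected overflow and for the
probability that some bin overflows. For the worst overflow probability of a bin
it fails, and with $k$ bins its worst case ratio is exactly $k$. The proof
replaces the planar geometry of the normal case by an exchange argument that
aligns the crossing points of distribution functions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A cloud provider has to choose a datacenter for each service before it knows how
much the service will consume, and it pays whenever the demand in a datacenter
exceeds the capacity. Shabtai, Raz and Shavitt \cite{SRS15} found a simple rule
for this choice when demands are independent and normal. Order the services by
their variance to mean ratio (VMR), order the datacenters (bins) by capacity,
and cut the first list into consecutive segments, one for each bin. If a service
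may be split at a cut, some placement of this form is optimal. They call this
the \emph{risk unbalancing principle}, and establish it for three objectives:
the expected overflow (SP-MED), the probability that some bin overflows
(SP-MOP), and the worst overflow probability of a bin (SP-MWOP).

Overflow happens in the upper tail of the load, where a normal model of bursty
demand is least reliable. It is therefore natural to ask whether the principle
is a fact about risk or a peculiarity of the normal distribution. The known
proof cannot tell, since it depends on describing the load of a bin by two
numbers.

We answer the question for two standard models of independent skewed demand:
gamma demands, for a continuous resource such as bandwidth, and negative
binomial demands with integer capacities, for a resource counted in units. In
these models a service still has two parameters, but the load of a bin depends
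on the whole list of VMRs that it contains. Nevertheless, we prove that SP-MED
and SP-MOP always have a sorted optimal fractional solution. There is no error
term, and no assumption that services are small or numerous. In contrast, the
principle is false for SP-MWOP. With $k$ bins the best sorted solution is within
a factor $k$ of the optimum, and no smaller factor is valid. Thus three
objectives that behave alike for normal demands part ways once demand is skewed.

The positive result has consequences for services that cannot be split. In both
models, for SP-MED and for SP-MOP, a dynamic program places all but $k-1$ of the
services at a cost no larger than the optimum of the full instance. For SP-MED
it evaluates only $O(nk)$ single bin costs, where $n$ is the number of services,
and placing the remaining services adds at most the sum of their means.

\section{Related work}
\label{sec:related}

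Kleinberg, Rabani and Tardos \cite{KRT00} and Goel and Indyk \cite{GI99} gave
approximation algorithms for packing and balancing items of random size.
Breitgand and Epstein \cite{BE12} showed that sorting by VMR solves fractional
stochastic bin packing with normal items. The three problems that we study, the
double sorting of services and bins, and the observation that unequal capacities
help are all from \cite{SRS15}. The later versions of that work
\cite{SRS18,SRS21} are the closest to ours. They reach general independent
demands through a normal approximation, and conclude that sorting is almost
optimal. Such an approximation controls additive errors, so it does not identify
the optimum and says little when overflow is rare. We treat fewer distributions
and obtain an exact statement at every capacity.

Other work on non-normal demands either describes a bin by its mean and variance
or a similar pair of numbers \cite{CKMZ19,WSX26}, or approximates a different
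objective. For example, Sagnol and Schmidt genannt Waldschmidt \cite{SS20}
obtain the ratio $1+1/e$ for equal bins when the total capacity is added to the
expected overflow. Consecutive optimal partitions are a classical topic
\cite{COR85}, but we know of no result there that covers our costs.

We borrow several ideas from probability. Comparing convex costs through a
single crossing of distribution functions goes back to Karlin and Novikoff
\cite{KN63}. Yu \cite{Yu09} compares a sum of gamma or negative binomial
variables with a single variable of the same total shape. In \cite{Yu17} he
proves the unique crossing conjecture of Diaconis and Perlman for weighted sums
of gamma variables of shape at least one, and refutes it for smaller shapes. His
proof moves a parameter until two crossing points meet, a device that we also
use. Splitting creates arbitrarily small and unequal shapes, so we need a
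different crossing lemma. Its proof uses a log-concavity induction in the spirit
of Yamazato \cite{Yam78} and a discrete form of the expansion of Moschopoulos
\cite{Mos85}.

\section{Aligning two crossings: An overview of the technique}
\label{sec:overview}

Take any solution of SP-MED with two bins of capacity $c$, and any cut of the
sorted list. The cut divides the load of bin $j$ into a low risk part $L_j$ and
a high risk part $H_j$. Exchanging $H_1$ with $L_2$ sorts the solution in one
step. Writing $F_X$ for the distribution function of $X$, the change in cost
turns out to be
\begin{equation}
\label{eq:exchange}
\int_0^c \bigl(F_{L_1}-F_{H_2}\bigr)(t)\,\bigl(F_{L_2}-F_{H_1}\bigr)(c-t)\,dt .
\end{equation}

Each factor compares a low risk load with a high risk load. We show that each of
the two differences is first negative and then positive, with crossing points
$z_1$ and $z_2$. In (\ref{eq:exchange}) they are read in opposite directions.
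Hence, if $z_1+z_2=c$, the integrand is nowhere positive. We are still free to
choose the cut. When it is at the start of the list both crossing points are at
$0$, and when it is at the end both can be taken at $c$. Somewhere between, they
add up to $c$.

For SP-MOP the change in cost is a $2\times2$ determinant, and we have to align
two intervals instead of two points. This needs more than a single crossing. We
show that once the ratio of the two distribution functions starts to fall, the
ratio of the point probabilities never rises again. We prove everything for
integer demands, and reach gamma demands by shrinking the unit.

\section{Formal treatment}
\label{sec:formal}

There are $k$ bins with capacities $0<c_1\le\dots\le c_k$ and $n$ services with
independent demands $X^{(1)},\dots,X^{(n)}$, listed by nondecreasing VMR. The
demands are nonnegative and infinitely divisible, and $X^\ui$ has mean
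$\mu^\ui$.

A \emph{share} $y\in[0,1]$ of service $i$ is a variable $X^\ui(y)$ whose Laplace
transform is the $y$'th power of that of $X^\ui$. Different shares are
independent. Taking a share multiplies both the mean and the variance by $y$, as
in \cite{SRS15}. A \emph{fractional solution} is a matrix $x=(x_{ij})$ with
$x_{ij}\ge0$ and $\sum_jx_{ij}=1$, and it gives bin $j$ the load
$S_j=\sum_iX^\ui(x_{ij})$. Partitions of the services are the solutions with
entries in $\set{0,1}$.

\begin{definition}
A fractional solution is \emph{sorted} if there are cuts
$0=t_0\le t_1\le\dots\le t_k=n$ such that $x_{ij}$ is the length of
$[i-1,i]\cap[t_{j-1},t_j]$.
\end{definition}

\subsection{Two demand models}

In the \emph{gamma model}, $X^\ui$ is $\Gam(\alpha_i,\theta_i)$, with Laplace
transform $(1+\theta_is)^{-\alpha_i}$, where $\alpha_i,\theta_i>0$. Its mean is
$\alpha_i\theta_i$ and its VMR is $\theta_i$.

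In the \emph{count model} the capacities are integers and $X^\ui$ is negative
binomial, $\NB(\alpha_i,q_i)$, with generating function
$\bigl((1-q_i)/(1-q_i\zeta)\bigr)^{\alpha_i}$, where $\alpha_i>0$ and $0<q_i<1$.
Its mean is $\alpha_iq_i/(1-q_i)$ and its VMR is $1/(1-q_i)$.

In both models a share $y$ replaces the shape $\alpha_i$ by $y\alpha_i$. We do
not assume that the total capacity exceeds the total mean.

\subsection{Three cost functions}

SP-MED, SP-MOP and SP-MWOP minimize, respectively,
\begin{gather*}
\Dev=\sum_j\E(S_j-c_j)^+,\qquad \OFP=1-\prod_j\Pr[S_j\le c_j],\\
\WOFP=\max_j\Pr[S_j>c_j].
\end{gather*}
In both models these are continuous in $x$ (see Appendix~\ref{app:limit}), so
the minima are attained. Our main result is:

\begin{theorem}
\label{thm:main}
In the gamma model and in the count model, each of SP-MED and SP-MOP has an
optimal fractional solution that is sorted. This solution splits at most $k-1$
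services.
\end{theorem}

Appendix~\ref{app:k} derives the theorem from the two bin case and gives the
algorithm for services that cannot be split.

\section{The two bin case}
\label{sec:two}

\subsection{Comparing a low risk load with a high risk load}

For an integer variable $X$ let $f_X(m)=\Pr[X=m]$. The following lemma is the
only place where we use the particular form of the negative binomial
distribution. It is proved in Appendix~\ref{app:ratio}.

\begin{lemma}
\label{lem:ratio}
Let $0<q<1$. Let $L$ be an integer $d\ge0$ plus a finite, possibly empty, sum of
independent variables $\NB(\alpha_i,q_i)$ with $q_i\le q$. Let $H$ be a finite
nonempty sum of independent variables $\NB(\alpha'_i,q'_i)$ with $q'_i\ge q$.
For integers $m\ge0$ put
$$\rho(m)=\frac{f_L(m)}{f_H(m)},\qquad R(m)=\frac{F_L(m)}{F_H(m)}.$$
If $R(s)<R(s-1)$, then $\rho$ is nonincreasing on $\set{s,s+1,\dots}$.
\end{lemma}

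We say that a function on $[0,\infty)$ \emph{crosses once} if it is nonpositive
to the left of some $z\in[0,\infty]$ and nonnegative to the right of it.
\emph{Unimodal} means nondecreasing and then nonincreasing, where either part
may be empty. We call $\varphi=\min\set{R,\rho}$ the \emph{profile} of the pair
$(L,H)$.

\begin{lemma}
\label{lem:profile}
Let $L,H$ be as in Lemma~\ref{lem:ratio} and let $c\ge0$ be an integer.
\begin{enumerate}
\item[(a)] $F_L-F_H$ crosses once.
\item[(b)] $\varphi$ is unimodal, and $\varphi$ and $R$ have the same maximum on
$\set{0,\dots,c}$.
\item[(c)] Let $0\le p\le p'\le c$ be integers. Suppose that $\varphi\ge a$ on
$\set{p,\dots,p'}$ and $\varphi\le a$ on the rest of $\set{0,\dots,c}$. Then
$R(m)\le a$ for $0\le m<p$, and $\rho(m)\le a$ for $p'<m\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $R(0)=\rho(0)$, and $R(m)$ is an average of $R(m-1)$ and $\rho(m)$ with
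positive weights. Let $s$ be the first index with $R(s)<R(s-1)$, or $\infty$ if
there is none. On $m<s$ the sequence $R$ is nondecreasing, so $\rho\ge R$ and
$\varphi=R$. If $s$ is finite then $\rho(s)<R(s)<R(s-1)$, and
Lemma~\ref{lem:ratio} gives, by induction, $\rho(m)<R(m)<R(m-1)$ for all
$m\ge s$. There $\varphi=\rho$ is nonincreasing. This proves (b). It also shows
that $R$ is unimodal, and since $R(m)\to1$ we get (a).

For (c), first let $m<p$. If $m<s$ then $R(m)=\varphi(m)\le a$, and otherwise
$R(m)\le R(s-1)=\varphi(s-1)\le a$. Now let $p'<m\le c$. If $m\ge s$ then
$\rho(m)=\varphi(m)\le a$. Otherwise $a\le R(p')\le R(m-1)\le R(m)\le a$, which
forces $\rho(m)=a$. \qed
\end{proof}

\subsection{The exchange}
\label{sec:exchange}

The exchange can move capacity as well as services, so we state the two bin
theorem in this form. Keeping the capacities is the case $c_1'=c_1$.

\begin{theorem}
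\label{thm:two}
Let $k=2$, in the gamma model or the count model, and let the cost be $\Dev$ or
$\OFP$. Let $0<c_1'\le c_1$ and $c_2'=c_1+c_2-c_1'$, with $c_1'$ an integer in
the count model. For every fractional solution $x$ there is a sorted solution
whose cost with capacities $c_1',c_2'$ is at most the cost of $x$ with
capacities $c_1,c_2$.
\end{theorem}

Put $c=c_2'$ and $d_j=c-c_j\ge0$, so that $d_1+d_2=c-c_1'<c$. We regard bin $j$
as a bin of capacity $c$ that already holds the constant load $d_j$. For a cut
$\tau\in[0,n]$ let $\lambda_i$ be the length of $[i-1,i]\cap[0,\tau]$, and
define four independent loads
$$L_j=d_j+\sum_iX^\ui(x_{ij}\lambda_i),\qquad
H_j=\sum_iX^\ui\bigl(x_{ij}(1-\lambda_i)\bigr),\qquad j=1,2.$$
Measured against the common capacity $c$, the solution $x$ has loads $L_1+H_1$
and $L_2+H_2$. The sorted solution with cut $\tau$ and capacities $c_1',c_2'$
has loads $L_1+L_2$ and $H_1+H_2$. We call the passage from the first to the
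second the \emph{exchange at $\tau$}.

\begin{lemma}
\label{lem:med}
Let the demands be any nonnegative infinitely divisible variables with finite
means. Suppose that $D_1=F_{L_1}-F_{H_2}$ and $D_2=F_{L_2}-F_{H_1}$ cross once
for every $\tau$. Then the exchange at some $\tau$ does not increase $\Dev$.
\end{lemma}

\begin{lemma}
\label{lem:mop}
In the count model, if $x_{n1},x_{n2}>0$, then the exchange at some $\tau$ does
not increase $\OFP$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:costs}, and Appendix~\ref{app:limit}
completes the proof of Theorem~\ref{thm:two}. Applying the theorem to two of the
$k$ bins extends the capacity result of \cite{SRS15}:

\begin{corollary}
In either model, moving part of the capacity of a bin to a bin that is at least
as large (an integer amount in the count model) does not increase the optimal
fractional cost of SP-MED or of SP-MOP.
\end{corollary}

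\section{Where sorting fails}
\label{sec:fail}

A service that is almost always idle but has rare, very large bursts overflows
any bin that it joins with about the same probability. SP-MWOP gains by
spreading such a service over all the bins, while sorting may force it into one.

\begin{theorem}
\label{thm:mwop}
Fix $k\ge2$ and either model. The supremum, over all instances of SP-MWOP, of
the ratio between the best sorted cost and the optimal fractional cost is $k$.
It is approached with two services, equal capacities, and total mean below the
total capacity.
\end{theorem}

\begin{proof}
Every solution has $\WOFP\le\OFP\le k\cdot\WOFP$. Hence the sorted optimum of
SP-MOP given by Theorem~\ref{thm:main} has ratio at most $k$.

For the lower bound take $k$ bins of capacity $1$. Service $1$ is gamma with
mean $k-\frac12$ and VMR $\theta_1$. Service $2$ is $\Gam(\alpha,\theta)$. We
let $\theta_1\to0$, then $\alpha\to0$, and then $\theta\to\infty$. The total
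mean is below $k$ once $\alpha\theta<\frac12$.

Split both services evenly. As $\theta_1\to0$ the cost tends to
$\Pr[\Gam(\alpha/k,\theta)>1/(2k)]$. Now consider a sorted solution. If
$t_{k-1}>1$, some bin holds at least a $1/(k-1)$ share of service $1$. This
share has mean above $1$, so it overflows with probability tending to $1$. If
$t_{k-1}\le1$, the last bin holds all of service $2$, and the cost is at least
$\Pr[\Gam(\alpha,\theta)>1]$. For $y>0$,
$$\lim_{\alpha\to0}\frac{\Pr[\Gam(\alpha,\theta)>y]}{\alpha}=E_1(y/\theta),
\qquad\mbox{where } E_1(v)=\int_v^\infty\frac{e^{-t}}{t}\,dt.$$
So the supremum is at least $kE_1(1/\theta)/E_1(1/(2k\theta))$. This tends to
$k$ as $\theta\to\infty$, because $E_1(v)\sim\ln(1/v)$ as $v\to0$. The count
model follows from the discretization in Appendix~\ref{app:limit}, under which
both minima converge. \qed
\end{proof}

Theorem~\ref{thm:main} also needs some assumption beyond infinite divisibility.

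\begin{proposition}
With one constant service, one Poisson service and two bins of equal, noninteger
capacity, the ratio between the best sorted cost and the optimal fractional cost
is unbounded, both for SP-MED and for SP-MOP.
\end{proposition}

\begin{proof}
Fix an integer $m\ge1$. Let the capacities be $m+\frac12$, the constant demand
$1$, and the Poisson mean $\varepsilon\to0$. Put
$\eta=\varepsilon^{m+1}/(m+1)!$. If both services are split evenly, a bin
overflows only with $m+1$ or more Poisson arrivals, and both costs are
$(2^{-m}+o(1))\eta$.

In a sorted solution let $y$ be the share of the Poisson service in bin $1$. If
$y\ge\varepsilon^{1/(2m)}$, bin $1$ holds the whole constant demand, and $m$
arrivals overflow it by $\frac12$. This has probability at least
$e^{-\varepsilon}\varepsilon^{m+1/2}/m!$, which exceeds $\eta$ for small
$\varepsilon$. Otherwise bin $2$ has $m+1$ arrivals with probability
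$(1-o(1))\eta$, and then it overflows by at least $\frac12$. Both costs are
therefore at least $(\frac12-o(1))\eta$, and the ratio is at least
$2^{m-1}-o(1)$. \qed
\end{proof}

We do not know exactly which families obey the principle. The inverse Gaussian
family is a natural next case.

\begin{thebibliography}{99}

\bibitem{AKMSW87}
A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber.
Geometric applications of a matrix-searching algorithm.
Algorithmica 2, 1987.

\bibitem{BE12}
D. Breitgand, A. Epstein.
Improving consolidation of virtual machines with risk-aware bandwidth
oversubscription in compute clouds. INFOCOM, 2012.

\bibitem{COR85}
A.K. Chakravarty, J.B. Orlin, U.G. Rothblum.
Consecutive optimizers for a partitioning problem with applications to optimal
inventory groupings for joint replenishment. Operations Research 33(4), 1985.

\bibitem{CKMZ19}
M.C. Cohen, P.W. Keller, V. Mirrokni, M. Zadimoghaddam.
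Overcommitment in cloud services: Bin packing with chance constraints.
Management Science, 2019.

\bibitem{GI99}
A. Goel, P. Indyk.
Stochastic load balancing and related problems. FOCS, 1999.

\bibitem{KN63}
S. Karlin, A. Novikoff.
Generalized convex inequalities. Pacific J. Math. 13, 1963.

\bibitem{KRT00}
J. Kleinberg, Y. Rabani, \'E. Tardos.
Allocating bandwidth for bursty connections. SIAM J. Comput. 30(1), 2000.

\bibitem{Mos85}
P.G. Moschopoulos.
The distribution of the sum of independent gamma random variables.
Ann. Inst. Statist. Math. 37, 1985.

\bibitem{SS20}
G. Sagnol, D. Schmidt genannt Waldschmidt.
Stochastic extensible bin packing. arXiv:2002.00060.

\bibitem{SRS15}
G. Shabtai, D. Raz, Y. Shavitt.
Stochastic service placement. arXiv:1503.02413.

\bibitem{SRS18}
G. Shabtai, D. Raz, Y. Shavitt.
Risk aware stochastic placement of cloud services: The case of two data centers,
and The multiple data center case.
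Two chapters in Algorithmic Aspects of Cloud Computing, Springer, 2018.

\bibitem{SRS21}
G. Shabtai, D. Raz, Y. Shavitt.
Risk aware stochastic placement of cloud services.
IEEE/ACM Trans. Networking 29, 2021.

\bibitem{WSX26}
L. Wang, W.K.G. Seah, G. Xu, X. Xu, B. Huang.
Minimizing bottleneck overload risk in online edge task placement under workload
uncertainty. arXiv:2611.04425.

\bibitem{Yam78}
M. Yamazato.
Unimodality of infinitely divisible distribution functions of class $L$.
Ann. Probab. 6, 1978.

\bibitem{Yu09}
Y. Yu.
Stochastic ordering of exponential family distributions and their mixtures.
arXiv:0909.4570.

\bibitem{Yu17}
Y. Yu.
On the unique crossing conjecture of Diaconis and Perlman on convolutions of
gamma random variables. arXiv:1607.02689.

\end{thebibliography}

\appendix

\section{The general case}
\label{app:k}

Sorting one pair of bins may unsort another pair, so we have to choose the
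exchanges in an order that terminates.

\begin{proof}[of Theorem~\ref{thm:main}]
The shares held by two bins form a two bin instance of the same model. Since
$\Dev$ is a sum over the bins and $1-\OFP$ is a product, sorting these two bins
by Theorem~\ref{thm:two} does not increase the total cost.

Start from an optimal solution. We first make bin $1$ hold an initial segment
$[0,t_1]$ of the list. If it does not, let $i$ be the first service with
$x_{i1}<1$, choose $j>1$ with $x_{ij}>0$, and sort bins $1$ and $j$. Services
$1,\dots,i-1$ lie entirely in these two bins. So if bin $1$ now holds nothing
beyond service $i$, it holds an initial segment and we stop. Otherwise it holds
all of services $1,\dots,i-1$ and has taken over the share $x_{ij}$. Then one
fewer of the bins $2,\dots,k$ holds a share of service $i$, and when none does,
$i$ increases. The process thus stops within $n(k-1)$ steps. Now fix bin $1$ and
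apply induction on $k$ to the remaining shares and bins. \qed
\end{proof}

For services that cannot be split, we set aside the service at each cut. For
$0\le a\le b\le n+1$ let $T(a,b)=\sum_{a<i<b}X^\ui$. Define
$w_j(a,b)=\E(T(a,b)-c_j)^+$ for SP-MED and $w_j(a,b)=-\ln\Pr[T(a,b)\le c_j]$ for
SP-MOP.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{center}\underline{\textit{Sorting with services set aside}}\end{center}
\begin{itemize}
\item Order the bins by capacity and the services by VMR.
\item For $0\le b\le n+1$ compute $M_1(b)=w_1(0,b)$ and, for $j=2,\dots,k$,
$$M_j(b)=\min_{0\le a\le b}\set{M_{j-1}(a)+w_j(a,b)}.$$
\item Recover indices $0=\ell_0\le\ell_1\le\dots\le\ell_k=n+1$ that attain
$M_k(n+1)$.
\item Place the services with $\ell_{j-1}<i<\ell_j$ in bin $j$, and set the rest
aside.
\end{itemize}
\end{minipage}}
\end{center}

\begin{theorem}
Consider SP-MED or SP-MOP in either model, with optimal fractional cost
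$\OPT_f$. The algorithm sets aside at most $k-1$ services and places the others
at cost at most $\OPT_f$, using $O(n^2k)$ evaluations of the functions $w_j$.
For SP-MED, $O(nk)$ evaluations suffice, and placing the remaining services
arbitrarily gives a partition of cost at most $\OPT_f+(k-1)\max_i\mu^\ui$.
\end{theorem}

\begin{proof}
Only services numbered $\ell_1,\dots,\ell_{k-1}$ are set aside, and the
algorithm minimizes the cost over all choices of these indices. Let $t_j$ be the
cuts of a sorted optimum and choose $\ell_j=\lceil t_j\rceil$ for $0<j<k$. Each
bin then receives only services that it holds entirely in that optimum. Demands
are nonnegative, so the cost is at most $\OPT_f$. Adding service $i$ to a bin
raises $\Dev$ by at most $\mu^\ui$.

It remains to speed up SP-MED. Let $T_a=\sum_{1\le i\le\min\{a,n\}}X^\ui$. The
formula $w_j(a,b)=\E(T_{b-1}-T_a-c_j)^+$ agrees with the definition for $a\le b$
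and gives $0$ for $a\ge b$. Also $M_{j-1}$ is nondecreasing, since truncating
all indices at a smaller $b$ only removes services. Hence allowing $a>b$ does
not change the minimum. As $T_a$ is nondecreasing in $a$ and $(\cdot)^+$ is
convex,
$$w_j(a,b)+w_j(a',b')\le w_j(a,b')+w_j(a',b)\qquad(a<a',\ b<b').$$
The matrix $M_{j-1}(a)+w_j(a,b)$ satisfies the same Monge inequality. All column
minima of an $N\times N$ Monge matrix can be found by inspecting $O(N)$ entries
\cite{AKMSW87}, so each $j$ takes $O(n)$ evaluations. \qed
\end{proof}

\section{The exchange for the two cost functions}
\label{app:costs}

Crossing points need not be unique, so we use the following form of the
intermediate value theorem.

\begin{lemma}
\label{lem:ivt}
Let $K\subseteq[0,\tau_1]\times\R$ be compact, and suppose that each section
$K(\tau)$ is a nonempty interval. If some section meets $(-\infty,0]$ and some
section meets $[0,\infty)$, then some section contains $0$.
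\end{lemma}

\begin{proof}
The values of $\tau$ whose sections meet the first half line, and those whose
sections meet the second, form two nonempty closed sets that cover $[0,\tau_1]$.
These sets must intersect. \qed
\end{proof}

\subsection{Expected overflow: proof of Lemma~\ref{lem:med}}

For independent $U,V\ge0$, the number $(c-U-V)^+$ is the length of the set of
$t\in[0,c]$ with $U\le t$ and $V\le c-t$. Therefore
$$\E(U+V-c)^+=\E U+\E V-c+\int_0^cF_U(t)F_V(c-t)\,dt.$$
Add this identity for $(L_1,L_2)$ and $(H_2,H_1)$, and subtract it for
$(L_1,H_1)$ and $(H_2,L_2)$. The means cancel, and the exchange changes $\Dev$
by $\int_0^cD_1(t)D_2(c-t)\,dt$, as stated in (\ref{eq:exchange}).

Let $Z_j(\tau)$ be the set of $z\in[0,c]$ with
$\int_0^z(D_j)^++\int_z^c(-D_j)^+=0$. It is an interval, and it is nonempty
because $D_j$ crosses once. The four loads are continuous in distribution as
functions of $\tau$, so $\tau\mapsto D_j$ is continuous into $L^1[0,c]$. Hence
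the graph of $Z_j$ is compact. At $\tau=0$ we have $L_j=d_j$, so
$d_j\in Z_j(0)$. At $\tau=n$ we have $H_1=H_2=0$, so $c\in Z_j(n)$.

Apply Lemma~\ref{lem:ivt} to $K(\tau)=Z_1(\tau)+Z_2(\tau)-c$, recalling that
$d_1+d_2<c$. We get a cut $\tau$ and points $z_j\in Z_j(\tau)$ with $z_1+z_2=c$.
Since $t<z_1$ exactly when $c-t>z_2$, the product $D_1(t)D_2(c-t)$ is
nonpositive almost everywhere. \qed

\subsection{Overflow probability: proof of Lemma~\ref{lem:mop}}

Let $\tau<n$. Since $x_{n1},x_{n2}>0$, both $H_1$ and $H_2$ are nonempty sums.
If $\tau\in[i-1,i]$, the pairs $(L_1,H_2)$ and $(L_2,H_1)$ satisfy the
assumptions of Lemma~\ref{lem:ratio} with $q=q_i$. Write $R_1,\varphi_1$ for the
ratio and the profile of the first pair, and $R_2,\varphi_2$ for those of the
second. They are continuous in $\tau$.

\paragraph{A bilinear form.}
For sequences $P,Q$ on $\set{0,\dots,c}$ put
$\ip{P}{Q}=\sum_{m+l\le c}P(m)Q(l)$. We identify a load with its point
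probabilities, so that $\ip{U}{V}=\Pr[U+V\le c]$. We need a cut with
\begin{equation}
\label{eq:det}
\ip{L_1}{L_2}\ip{H_2}{H_1}\ \ge\ \ip{L_1}{H_1}\ip{H_2}{L_2}.
\end{equation}
Define
$$a=a(\tau)=\frac{\ip{L_1}{H_1}}{\ip{H_2}{H_1}}
=\frac{\sum_{m=0}^cR_1(m)F_{H_2}(m)f_{H_1}(c-m)}
{\sum_{m=0}^cF_{H_2}(m)f_{H_1}(c-m)}.$$
Thus $a$ is positive, continuous in $\tau$, and an average of
$R_1(0),\dots,R_1(c)$ with positive weights. Let $P=f_{L_1}-af_{H_2}$. Then
(\ref{eq:det}) says that $\ip{P}{L_2}\ge0$. Since $\ip{P}{H_1}=0$, it is enough
to find $\tau$ and a number $b$ such that
\begin{equation}
\label{eq:goal}
\ip{P}{Q}\ge0,\qquad\mbox{where } Q=f_{L_2}-bf_{H_1}.
\end{equation}

\paragraph{Choosing the cut.}
Restrict each $\varphi_j$ to $\set{0,\dots,c}$, give it the value $0$ at $-1$
and at $c+1$, and interpolate linearly. Put $\psi(t)=\varphi_2(c-t)$. By
Lemma~\ref{lem:profile}(b), $\varphi_1$ and $\psi$ are unimodal on $[-1,c+1]$,
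and $0<a\le\max\varphi_1$. Call a pair $z\le z'$ \emph{admissible} for $\tau$ if
$$\set{t:\varphi_1(t)>a}\ \subseteq\ [z,z']\ \subseteq\
\set{t:\varphi_1(t)\ge a}.$$
For each $\tau$ the admissible pairs form a nonempty convex set, and
admissibility is preserved under limits of $(\tau,z,z')$. Consider the
continuous function
$$\Lambda(\tau,z,z')=\max_{t\ge z'}\psi(t)-\max_{t\le z}\psi(t).$$

At $\tau=0$ we have $L_j=d_j$, so $\varphi_j$ vanishes at every integer other
than $d_j$. An admissible pair has $z'<d_1+1\le c-d_2$, and $\psi$ is maximal at
$c-d_2$. Hence $\Lambda\ge0$.

As $\tau\to n$, the ratio $R_j$ tends to the distribution function of $L_j$ at
$\tau=n$. This is strictly increasing on $\set{d_j,\dots,c}$, because
$x_{nj}>0$. Below $d_j$ the ratio is always zero. So we can fix $\tau_1<n$ at
which both $R_j$ are nondecreasing on $\set{0,\dots,c}$, and therefore equal to
$\varphi_j$ there. At $\tau_1$ the function $\psi$ is maximal at $0$. Also
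$\varphi_1$ is nondecreasing on $[-1,c]$ and
$\varphi_1(0)\le a\le\varphi_1(c)$, so some admissible pair has $z\ge0$. For
this pair $\Lambda\le0$.

Apply Lemma~\ref{lem:ivt} with $K(\tau)$ the set of values of $\Lambda$ on the
pairs admissible for $\tau$. We get a cut $\tau$ and an admissible pair for
which the two maxima in $\Lambda$ are equal. Let $b$ be their common value. Then
$\psi\le b$ outside $[z,z']$. As $\psi$ is unimodal and takes the value $b$ on
both $[-1,z]$ and $[z',c+1]$, we also have $\psi\ge b$ on $[z,z']$.

\paragraph{Comparing signs.}
If $[z,z']$ contains no integer, then $R_1\le a$ on $\set{0,\dots,c}$ by
Lemma~\ref{lem:profile}(b). Since $a$ is an average of these values with
positive weights, they all equal $a$. Then $P=0$ and (\ref{eq:goal}) holds.

Otherwise let $p,\dots,p'$ be the integers in $[z,z']$. They lie in
$\set{0,\dots,c}$ because $a>0$. Write $\widehat P$ and $\widehat Q$ for the
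partial sums of $P$ and $Q$. The definition of the profile and
Lemma~\ref{lem:profile}(c), applied to both pairs, give
$$\begin{array}{ll@{\qquad}ll}
\widehat P(m)\le0 & \mbox{ for } m<p, &
\widehat Q(l)\le0 & \mbox{ for } l<c-p',\\
P(m),\widehat P(m)\ge0 & \mbox{ for } p\le m\le p', &
Q(l),\widehat Q(l)\ge0 & \mbox{ for } c-p'\le l\le c-p,\\
P(m)\le0 & \mbox{ for } m>p', &
Q(l)\le0 & \mbox{ for } l>c-p.
\end{array}$$
Divide the triangle $m+l\le c$ into the rectangle $m\le p$, $l\le c-p$ and the
two remaining corners:
$$\ip{P}{Q}=\widehat P(p)\widehat Q(c-p)
+\sum_{m=p+1}^{c}P(m)\widehat Q(c-m)
+\sum_{l=c-p+1}^{c}Q(l)\widehat P(c-l).$$
Both factors are nonnegative in the first term and in the terms with $m\le p'$.
Both are nonpositive in every other term. This proves (\ref{eq:goal}). \qed

\section{Proof of Lemma~\ref{lem:ratio}}
\label{app:ratio}

For $X\in\set{L,H}$ define
$$g_X(m)=q^{-m}f_X(m),\qquad u_X(m)=\sum_{l\le m}g_X(l),\qquad
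\gamma_X(m)=\frac{m\,g_X(m)}{u_X(m-1)}.$$
Here $\gamma_L$ is defined for $m>d$ and $\gamma_H$ for $m>0$. For a single
variable $\NB(\alpha,q)$ this sequence would be the constant $\alpha$, so we
think of it as a local shape. By definition,
\begin{equation}
\label{eq:growth}
\frac{u_X(m)}{u_X(m-1)}=1+\frac{\gamma_X(m)}{m}.
\end{equation}

\paragraph{The sequence $\gamma_L$ is nonincreasing.}
Assume first that $d=0$, and drop the subscript $L$. The generating function $G$
of $g$ is a constant times $\prod_i(1-r_i\zeta)^{-\alpha_i}$, where
$r_i=q_i/q\le1$. The generating function of $u$ is $U=G/(1-\zeta)$, so
$G'=U\sum_i\alpha_ir_i(1-\zeta)/(1-r_i\zeta)$. Comparing coefficients of
$\zeta^{m-1}$ gives
\begin{equation}
\label{eq:shape}
\gamma(m)=\sum_i\alpha_ir_i\Bigl(1-(1-r_i)\sum_{l\ge1}r_i^{\,l-1}\,
\frac{u(m-1-l)}{u(m-1)}\Bigr),
\end{equation}
where $u$ is zero at negative arguments. Suppose inductively that
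$\gamma(1)\ge\dots\ge\gamma(m)$. Since $\gamma\ge0$, (\ref{eq:growth}) shows
that $u(l)/u(l-1)$ is nonincreasing on $1\le l\le m$. Hence
$$\frac{u(m-l)}{u(m)}\ \ge\ \frac{u(m-1-l)}{u(m-1)}\qquad\mbox{for all }l\ge1,$$
the right side being zero for $l\ge m$. Now (\ref{eq:shape}) gives
$\gamma(m+1)\le\gamma(m)$. A shift by $d$ replaces $\gamma(m)$ by
$\frac{m}{m-d}\,\gamma(m-d)$, a product of two nonnegative nonincreasing
sequences.

\paragraph{The sequence $\gamma_H$ is positive and nondecreasing.}
The generating function of $g_H$ is a constant times
$\prod_i(1-r_i\zeta)^{-\alpha'_i}$, now with $r_i=q'_i/q\ge1$. Write
$$1-r_i\zeta=r_i(1-\zeta)\Bigl(1-\frac{1-1/r_i}{1-\zeta}\Bigr)$$
and expand by the binomial series, which converges uniformly near $\zeta=0$.
With $\beta=\sum_i\alpha'_i>0$, the generating function becomes
$\sum_{N\ge0}\omega_N(1-\zeta)^{-\beta-N}$ with all $\omega_N\ge0$. Taking
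coefficients,
$$u_H(m-1)=\sum_N\pi_m(N),\qquad m\,g_H(m)=\sum_N(\beta+N)\,\pi_m(N),$$
where $\pi_m(N)=\omega_N\prod_{l=1}^{m-1}(\beta+N+l)/l$. So $\gamma_H(m)$ is the
mean of $\beta+N$ under the weights $\pi_m$. Passing from $m$ to $m+1$
multiplies these weights by an increasing function of $N$, which cannot lower
the mean.

\paragraph{Combining the two.}
Let $W=u_L/u_H$, and for $m>d$ let $\kappa(m)=\gamma_L(m)/\gamma_H(m)$. Then
$\kappa$ is nonincreasing and
$$\rho(m)=\kappa(m)\,W(m-1).$$
By (\ref{eq:growth}), $W(m)-W(m-1)$ has the sign of $\kappa(m)-1$. Summation by
parts gives
$$F_X(m)=q^mu_X(m)+(1-q)\sum_{l<m}q^lu_X(l),$$
so $R(m)$ is a weighted average of $W(0),\dots,W(m)$.

Suppose that $R(s)<R(s-1)$. Then $s>d$ and $\rho(s)<R(s-1)$. If $\kappa(s)\ge1$,
then $W$, which is zero below $d$, is nondecreasing on $\set{0,\dots,s}$. This
gives $R(s-1)\le W(s-1)\le\rho(s)$, a contradiction. Hence $\kappa(m)<1$ for all
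$m\ge s$, and for these $m$
$$\rho(m+1)=\kappa(m+1)\,W(m)\le\kappa(m)\,W(m-1)=\rho(m),$$
as required. \qed

\section{Proof of Theorem~\ref{thm:two}}
\label{app:limit}

We first record a continuity fact. Suppose that nonnegative loads converge in
distribution to $S$, their means converge to $\E S$, and the capacities converge
to $c>0$. Then the expected overflow converges, because
$\E(S-c)^+=\E S-c+\E(c-S)^+$. The overflow probability converges too, provided
that all loads and capacities are integers or that $S$ has no atom at $c$. The
latter holds for every load in the gamma model. In particular, all three costs
are continuous in $x$ in both models.

\paragraph{The count model.}
For $\tau\in[i-1,i]$, Lemma~\ref{lem:profile}(a) with $q=q_i$ shows that $D_1$
and $D_2$ cross once. If the high risk part of a pair is empty, the difference
is nonpositive and this is trivial. Lemma~\ref{lem:med} now gives the theorem
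for $\Dev$. Lemma~\ref{lem:mop} gives it for $\OFP$ when $x_{n1},x_{n2}>0$. Any
other $x$ is a limit of such solutions, and we pass to a subsequence along which
the cuts $\tau\in[0,n]$ converge.

\paragraph{The gamma model.}
For small $h>0$ replace service $i$ by $\NB(\alpha_i,q_i)$ with
$q_i=\theta_i/(\theta_i+h)$. This preserves the order of the services. A share
$y$ of the new service, multiplied by $h$, has mean $y\alpha_i\theta_i$ and
Laplace transform
$$\Bigl(1+\theta_i\,\frac{1-e^{-sh}}{h}\Bigr)^{-y\alpha_i}
\ \longrightarrow\ (1+\theta_is)^{-y\alpha_i}\qquad(h\to0).$$
Choose integer capacities $C_j$ with $hC_j\to c_j$. By the continuity fact,
whenever $x^h\to x$, the values of $h\cdot\Dev$, $\OFP$ and $\WOFP$ at $x^h$ in
the count instance tend to the values of $\Dev$, $\OFP$ and $\WOFP$ at $x$ in
the gamma instance. The set of solutions is compact, so the convergence is
uniform in $x$.

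Now take $C_j=\lfloor c_j/h\rfloor$, $C_1'=\lfloor c_1'/h\rfloor$ and
$C_2'=C_1+C_2-C_1'$. For the given $x$, the count model supplies a cut $\tau_h$
whose cost with capacities $C_1',C_2'$ is at most that of $x$ with capacities
$C_1,C_2$. Any limit point of $\tau_h$ as $h\to0$ is the required cut for the
gamma instance. \qed

\end{document}
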